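# NEAR-OPTIMAL GAUSSIAN COUPLING FOR DISTRIBUTIONAL CAUSAL EFFECTS, UNIFORMLY OVER TREATMENTS AND QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of a continuous treatment on a distribution-valued response is a surface indexed by the treatment level and the quantile level. Its doubly robust estimator, Dist-DML, is known to have a Gaussian limit in $\mathcal L^2([0,1])$ at one treatment level, with no rate. We couple the entire estimated surface to a Gaussian process in the supremum norm. For bounded responses, sample size $N$ and bandwidth $h$, the error is $(\log N)^{5/2}/\sqrt{Nh}$ plus explicit nuisance terms. A lower bound of order $\log(Nh)/\sqrt{Nh}$ shows that this rate is optimal up to logarithms. The covariate space is arbitrary, and no continuity in the quantile level is needed. The multiplier bootstrap has the same accuracy, which yields simultaneous confidence bands. The proof rests on a new dimension-free Gaussian coupling for sums of bounded random vectors.

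## 1 INTRODUCTION

Many studies record a whole distribution for each unit, such as a person's activity intensities over a week. Anonymous (n.d.) studies how a continuous treatment changes such a response. The target is the *causal map* $\Delta_a$, the quantile function of the Wasserstein barycenter of the potential outcomes at treatment $a$. Theorem 1 of that paper states that, for fixed $a$, the normalized error $\sqrt{Nh}(\hat\Delta_a-\Delta_a-h^2B_a)$ of the Dist-DML estimator converges weakly in $\mathcal L^2([0,1])$ to a Gaussian process.

Applications ask for more. Consider the claim that longer working hours lower median activity but raise its 0.9-quantile. It involves a continuum of treatments and individual quantile levels, and an $\mathcal L^2$ limit at one treatment covers neither. Moreover, only about $Nh$ units are informative at each treatment, so the accuracy of the Gaussian approximation matters.

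Existing general tools lose a power of $Nh$ here, because each observation contains a covariate vector and an infinite-dimensional response. We show that the monotonicity of quantile functions is enough to avoid this loss. We make three contributions:

- We prove a finite-sample Gaussian coupling for Dist-DML and its bootstrap, simultaneously over treatments and quantile levels, at rate $(Nh)^{-1/2}$ up to logarithms and nuisance terms (Theorem 1). This gives confidence bands with an explicit coverage error (Corollary 2).
- We show that the coupling rate is optimal up to logarithms, for bounded and for heavy-tailed responses (Proposition 1).
- We couple a sum of $n$ independent centered vectors of length at most one to a Gaussian vector, with error of order $\sqrt{\log n}$ in each direction, for every dimension and covariance (Theorem 2).

## 2 RELATED WORK

For scalar responses, doubly robust estimation under continuous treatments is developed by Kennedy et al. (2017) and Colangelo & Lee (2020). They already allow the product of nuisance errors to be $o((Nh)^{-1/2})$. Uniform inference is studied by Su et al. (2019), Takatsu & Westling (2025), Ai et al. (2026) and Wu & Cui (2026). For distributional responses, Lin et al. (2023) treat binary treatments. Anonymous (n.d.) and Bhattacharjee et al. (2025) obtain Hilbert-space limits under continuous treatments. Bigot et al. (2018) isolate the role of the bias of empirical quantile functions in barycenter estimation.

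The benchmark for Gaussian coupling is the rate $\log N/\sqrt N$ of Komlós et al. (1975) for a univariate empirical distribution function. For $d$-dimensional observations, Rio (1994) obtains $N^{-1/(2d)}$, and Cattaneo & Yu (2025) obtain $N^{-1/\max(d,2)}$ for Lipschitz classes, both up to logarithms. These rates deteriorate with $d$, and our observations are infinite-dimensional.

If only the supremum is approximated, the general rate for kernel-type processes is $(Nh)^{-1/6}$ (Chernozhukov et al., 2014). On finite grids it improves to $(Nh)^{-1/4}$ in Kolmogorov distance (Chernozhukov et al., 2022). The nearly square-root Kolmogorov bounds of Chernozhukov et al. (2023) need a well-conditioned covariance matrix, which fails on a fine grid of treatments. To our knowledge, Theorem 1 is new even for scalar responses with general covariates.

The work closest to Theorem 2 is Eldan et al. (2020). They embed the summands in martingales, compare the random diffusion matrix of the sum with its mean, and obtain Euclidean error $\sqrt{D\log n}$ in $\mathbb R^D$. We adopt this strategy, with the binary-splitting embedding of Dubins (1968). Our new step is the directional comparison in Lemma 1. It uses the Lyapunov equation familiar from Bures–Wasserstein geometry (Bhatia et al., 2019). The dyadic factorization in Lemma 5 adapts a classical device, used for example in discrepancy theory (Matoušek et al., 2020).

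## 3 BACKGROUND

### 3.1 NOTATIONS

The treatment is $A\in\mathcal A\subset\mathbb R$. The covariate $\mathbf X$ has law $F_{\mathbf X}$ on an arbitrary measurable space. The response $\mathcal Y$ is a distribution on $\mathbb R$, observed through an estimate $\hat{\mathcal Y}$, for example an empirical distribution. The tuples $(\mathbf X_s,A_s,\mathcal Y_s,\hat{\mathcal Y}_s)_{s=1}^N$ are i.i.d., and their law may depend on $N\ge3$.

After rescaling, the treatments of interest fill $[0,1]$. We write $\ell=\log N$ and $z=(a,t)\in\mathcal S=[0,1]\times(0,1)$. For a function $g$ on $(0,1)$, $\|g\|_V$ is $\|g\|_\infty$ plus the total variation of $g$. For a random variable or vector, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

### 3.2 CAUSAL ASSUMPTIONS

Let $\mathcal Y(a)$ be the potential outcome, and let $p(a|\mathbf x)$ be the conditional density of $A$. We impose the usual four conditions: SUTVA, consistency, ignorability given $\mathbf X$, and overlap.

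### 3.3 WASSERSTEIN SPACE

We identify a distribution $\lambda$ with its nondecreasing, left-continuous quantile function $\lambda^{-1}$. The 2-Wasserstein distance is $\mathbb D_2(\lambda_1,\lambda_2)=\|\lambda_1^{-1}-\lambda_2^{-1}\|_{\mathcal L^2}$. Scalar responses correspond to point masses.

## 4 CAUSAL QUANTITIES

### 4.1 CAUSAL MAP AND CAUSAL EFFECT MAP

Put $m_a(\mathbf x)=\mathbb E[\mathcal Y^{-1}\mid A=a,\mathbf X=\mathbf x]$, which is again a quantile function. The causal map and the causal effect map are
$$\Delta_a=\mathbb E[\mathcal Y(a)^{-1}]=\mathbb E[m_a(\mathbf X)],\qquad \Delta_{a\bar a}=\Delta_a-\Delta_{\bar a}.$$
We write $\Delta(z)=\Delta_a(t)$, and similarly for other functions on $\mathcal S$.

### 4.2 ESTIMATORS

Let $K$ be a symmetric Lipschitz probability density supported in $[-1,1]$, and let $K_h=K(\cdot/h)/h$. The score and the smoothing bias are
$$\varphi_a=m_a(\mathbf X)+\frac{K_h(A-a)}{p(a|\mathbf X)}\{\hat{\mathcal Y}^{-1}-m_a(\mathbf X)\},\qquad b_a=\mathbb E\Big[\frac{K_h(A-a)}{p(a|\mathbf X)}\{\mathcal Y^{-1}-m_a(\mathbf X)\}\Big].$$

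Split the sample into a fixed number $\mathcal K$ of folds $\mathcal D_k$, and fit $\hat m^k,\hat p^k$ on the complement $\mathcal D_{-k}$. For $s\in\mathcal D_k$, let $\hat\varphi_s$ be the score of unit $s$ with these fits in place of $m,p$. The cross-fitted Dist-DML estimator of Anonymous (n.d.) is $\hat\Delta=N^{-1}\sum_s\hat\varphi_s$.

### 4.3 ALGORITHM

To form a band of level $1-\gamma$, draw i.i.d. standard normal variables $e_s$ independently of the data, and set
$$\mathbb G^*=\sqrt{h/N}\sum_{s=1}^Ne_s(\hat\varphi_s-\hat\Delta).$$
Let $\hat c$ be the $(1-\gamma)$-quantile of $\sup_{\mathcal S}|\mathbb G^*|$ given the data. The band is $\hat\Delta\pm\hat c/\sqrt{Nh}$.

## 5 THEORY

Fix $L\ge1$. Constants $C$ depend only on $L$, $K$ and $\mathcal K$ unless stated otherwise.

**Assumption 1.** *We have $1/N\le h\le1$, $Nh^5\le L$ and $[-h,1+h]\subset\mathcal A$. On this interval $p(a|\mathbf x)\ge1/L$. The functions $p(a|\mathbf x)$ and $m_a(\mathbf x)(t)$, and their first two derivatives in $a$, are bounded there by $L$.*

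**Assumption 2.** *The variable $R=1+\|\hat{\mathcal Y}^{-1}\|_\infty$ satisfies $\mathbb E[R^2\mid A,\mathbf X]\le L$. The number $r\ge1$ is chosen so that $\eta_r:=Nr^{-2}\mathbb E[R^2\mathbf 1\{R>r\}]\le1$.*

**Assumption 3.** *Each $\hat m_a^k(\mathbf x)$ is left-continuous with $\|\hat m^k_a(\mathbf x)\|_V\le L$, and $\hat p^k\ge1/L$. Both $\hat m_a^k(\mathbf x)(t)$ and $\hat p^k(a|\mathbf x)$ are $LN$-Lipschitz in $a$.*

Note that $\mathbb P(\max_sR_s>r)\le\eta_r$. For bounded responses, $r$ is a constant and $\eta_r=0$. If $\mathbb ER^\kappa\le L$ for some $\kappa>2$, then $r=xN^{1/\kappa}$ gives $\eta_r\le Lx^{-\kappa}$.

We measure the nuisance errors and the bias of $\hat{\mathcal Y}^{-1}$ pointwise:
$$\rho_p(z)^2=\sum_k\int\{\hat p^k(a|\mathbf x)-p(a|\mathbf x)\}^2dF_{\mathbf X},\qquad \rho_m(z)^2=\sum_k\int\{\hat m^k_a(\mathbf x)(t)-m_a(\mathbf x)(t)\}^2dF_{\mathbf X},$$
$$\alpha(z)=\mathbb E\Big[K_h(A-a)\,\big|\mathbb E[\hat{\mathcal Y}^{-1}(t)-\mathcal Y^{-1}(t)\mid A,\mathbf X]\big|\Big].$$
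Our error bound is
$$\varepsilon(z)=\frac{r\,\ell^{5/2}}{\sqrt{Nh}}+\sqrt\ell\,\{\rho_m(z)+\rho_p(z)\}+\sqrt{Nh}\,\{\rho_m(z)\rho_p(z)+\alpha(z)\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. On an extension of the probability space there are separable centered Gaussian processes $\mathbb G$ and $\mathbb G'$ on $\mathcal S$, each with covariance $h\,\mathrm{Cov}(\varphi(z),\varphi(z'))$, such that $\mathbb G'$ is independent of the data and the following holds. On $\{\max_sR_s\le r\}$, outside an event of probability at most $CN^{-2}$, for all $z\in\mathcal S$ simultaneously,*
$$\big|\sqrt{Nh}\{\hat\Delta(z)-\Delta(z)-b(z)\}-\mathbb G(z)\big|\le C\varepsilon(z),\tag{1}$$
$$|\mathbb G^*(z)-\mathbb G'(z)|\le C\varepsilon(z).\tag{2}$$

The proof is in Appendix B. Subtracting (1) at two treatments couples all the causal effect maps $\Delta_{a\bar a}$ at once. If $\rho_m,\rho_p\le\rho$, the middle term of $\varepsilon$ can be absorbed, and the bound has order $r\ell^{5/2}/\sqrt{Nh}+\sqrt{Nh}(\rho^2+\alpha)$.

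Taylor's formula gives $|b|\le Ch^2$. If the third derivatives in $a$ are also bounded, as in Anonymous (n.d.), then $b_a=h^2B_a+O(h^3)$ uniformly, where
$$B_a=\Big(\int u^2K(u)\,du\Big)\,\mathbb E\Big[\frac{\partial_am_a(\mathbf X)\,\partial_ap(a|\mathbf X)}{p(a|\mathbf X)}+\frac12\partial_{aa}^2m_a(\mathbf X)\Big].$$
Taking norms in (1) therefore gives a uniform version of their Gaussian approximation.

**Corollary 1.** *Suppose in addition that these third derivatives are bounded, $\eta_r\to0$ and $r\ell^{5/2}=o(\sqrt{Nh})$. Let $\|\cdot\|$ be either the $\mathcal L^2$ norm or the supremum norm in $t$, and write $\bar g=\sup_a\|g(a,\cdot)\|$. If $\bar\rho_m+\bar\rho_p=o_P(\ell^{-1/2})$ and $\bar\rho_m\bar\rho_p+\bar\alpha=o_P((Nh)^{-1/2})$, then*
$$\sup_{a\in[0,1]}\big\|\sqrt{Nh}(\hat\Delta_a-\Delta_a-h^2B_a)-\mathbb G_a\big\|=o_P(1).$$

The earlier theorem requires three derivatives of $m$ in $t$. It also requires both the nuisance product and the full error $\mathbb D_2(\hat{\mathcal Y},\mathcal Y)$ to be $o(N^{-1/2})$. Here no regularity in $t$ is needed, and only the bias of $\hat{\mathcal Y}^{-1}$ must be small, since its noise is carried by $\mathbb G$. In exchange for uniformity we use a compactly supported Lipschitz kernel, Assumptions 2–3, and the growth conditions of Corollary 1.

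The first term of $\varepsilon$ can be improved only in its logarithm.

**Proposition 1.** *Let $Nh\to\infty$ and $Nh^5=O(1)$. There are models satisfying Assumptions 1–3, with $\rho_m=\rho_p=\alpha=b=0$, in which every coupling of the data with $\mathbb G$ obeys the following bounds on $E_N=\sup_{\mathcal S}|\sqrt{Nh}(\hat\Delta-\Delta)-\mathbb G|$.*

1. *With responses supported in $[0,1]$, $\mathbb P\{E_N\ge c\log(Nh)/\sqrt{Nh}\}\to1$ for some $c>0$.*
2. *For each $\kappa>2$, with $\mathbb ER^\kappa$ bounded, $\liminf_N\mathbb P\{E_N\ge N^{1/\kappa}/(2\sqrt{Nh})\}>0$.*

The proof is in Appendix C. We next state the consequence for inference, proved in Appendix D.

**Corollary 2.** *Let Assumptions 1–3 hold, and suppose $\sup_z\mathrm{Var}\,\mathbb G(z)\ge1/L$. Let $\varepsilon_N$ and $\eta$ be numbers with $\mathbb P(\max_sR_s\le r,\ \sup_z\varepsilon(z)\le\varepsilon_N)\ge1-\eta$. Then, with $C$ depending also on $\gamma\in(0,1)$,*
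$$\Big|\mathbb P\Big(\sup_{\mathcal S}|\hat\Delta-\Delta|\le\frac{\hat c}{\sqrt{Nh}}\Big)-(1-\gamma)\Big|\le C\big\{\ell\,(\varepsilon_N+\sqrt{Nh^5})+\eta\big\}.$$

For example, take bounded responses and $h=N^{-1/3}$. Suppose that $\sup\alpha=O(N^{-2/3})$, and that $\sup(\rho_m+\rho_p)=O(N^{-1/3})$ with probability $1-O(N^{-1/3})$. The coverage error for the whole surface is then $O(N^{-1/3}\ell^{7/2})$.

The main tool is the following result, proved in Appendix A.

**Theorem 2.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^D$ with $|\xi_i|\le1$. Put $\Sigma=\sum_i\mathrm{Cov}(\xi_i)$ and fix $q\ge2$. The following hold on an extension of the probability space, with an absolute constant $C$.*

*(a) There is $G\sim\mathcal N(0,\Sigma)$ such that, for every $u\in\mathbb R^D$,*
$$\Big\|\Big\langle u,\sum_i\xi_i-G\Big\rangle\Big\|_q\le Cq\sqrt{\log(2n)}\,|u|.$$

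*(b) Let the $\xi_i$ be $\mathcal F$-measurable, and let $e_i$ be i.i.d. standard normal and independent of $\mathcal F$. There is $G'\sim\mathcal N(0,\Sigma)$, independent of $\mathcal F$, such that $\|\langle u,\sum_ie_i\xi_i-G'\rangle\|_q\le Cq|u|$ for every $u$.*

Taking $q=2$ in (a) and summing over a basis recovers the order $\sqrt{D\log n}$ of Eldan et al. (2020). A maximum over polynomially many unit directions, however, now costs only logarithms.

## 6 CONCLUSION

Apart from nuisance terms and logarithms, the whole Dist-DML surface can be coupled to a Gaussian process at the rate available for a scalar mean of $Nh$ observations. The same holds for its bootstrap, which justifies simultaneous statements across treatments and quantiles. The exact logarithm remains open: for bounded responses and polynomially growing $Nh$, our bounds place its exponent between $1$ and $5/2$.

## A PROOF OF THEOREM 2

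In this appendix constants are absolute and $t$ denotes time. We use two known inequalities for $q\ge2$. Independent centered vectors in a Hilbert space with $|\zeta_i|\le U$ satisfy (Pinelis, 1994, Theorem 4.1)
$$\Big\|\sum_i\zeta_i\Big\|_q\le C\Big\{\sqrt q\Big(\sum_i\mathbb E|\zeta_i|^2\Big)^{1/2}+qU\Big\}.\tag{3}$$
A real continuous martingale started at zero satisfies (Carlen & Krée, 1991)
$$\|M_T\|_q\le C\sqrt q\,\|\langle M\rangle_T^{1/2}\|_q.\tag{4}$$

We also use *Gaussian splitting*. A vector with law $\mathcal N(0,\Sigma_1+\Sigma_2)$ can be written as $G_1+G_2$ with $G_j\sim\mathcal N(0,\Sigma_j)$. To do so, draw $G_1$ from its conditional law given the sum, using fresh randomness.

**Lemma 1.** *Let $v_1,\dots,v_n$ be independent random vectors with $|v_i|\le1$. Define*
$$V=\sum_iv_iv_i^\top,\qquad\Lambda=\mathbb EV+qI,\qquad\Gamma=\int_0^\infty e^{-y\Lambda}(V-\mathbb EV)e^{-y\Lambda}dy,\qquad H=\Gamma\Lambda^{1/2}.$$
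*Then $\sigma=\Lambda^{1/2}+H$ is invertible, and for every $u$,*
$$\sigma\sigma^\top=V+qI+HH^\top,\qquad\|H^\top u\|_q\le C\sqrt q\,|u|.\tag{5}$$

**Proof.** The matrix $\Gamma$ is symmetric and solves $\Gamma\Lambda+\Lambda\Gamma=V-\mathbb EV$. Hence
$$\sigma\sigma^\top=(I+\Gamma)\Lambda(I+\Gamma)=V+qI+HH^\top,$$
which is positive definite.

Next, $H^\top u=\sum_i(\chi_i-\mathbb E\chi_i)$, where
$$\chi_i=\int_0^\infty\Lambda^{1/2}e^{-y\Lambda}v_i\,\psi_i(y)\,dy,\qquad\psi_i(y)=\langle v_i,e^{-y\Lambda}u\rangle.$$
For every vector $x$ we have $\int_0^\infty|\Lambda^{1/2}e^{-y\Lambda}x|^2dy=|x|^2/2$. By Cauchy–Schwarz, therefore, $|\chi_i|^2\le\frac12\int_0^\infty\psi_i^2$.

Since $\Lambda\succeq qI$, this gives $|\chi_i|^2\le|u|^2/(4q)$. Since $\mathbb EV\preceq\Lambda$, it also gives
$$\sum_i\mathbb E|\chi_i|^2\le\frac12\int_0^\infty u^\top e^{-y\Lambda}(\mathbb EV)e^{-y\Lambda}u\,dy\le\frac{|u|^2}4.$$
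Now apply (3) with $U=|u|/\sqrt q$. ∎

**Lemma 2.** *Let $\xi$ be centered and finitely supported, with $|\xi|\le1$. There is a martingale $M(t)=\int_0^tv\,d\beta$, driven by a real Brownian motion $\beta$, such that $|M|\le1$ and $M(\infty)$ has the law of $\xi$. Moreover, $|v(t)|=\mathbf 1\{t<\tau\}$ for a stopping time $\tau$ with $\mathbb P(\tau>2j)\le2^{-j}$ for all integers $j\ge0$.*

**Proof.** List the possible values of $\xi$, and reveal one at a time whether $\xi$ equals each of them. The conditional means form a finite martingale in the unit ball. Each nontrivial step moves from an interior point of a segment to one of its two endpoints.

Realize such a step by running $\beta$ along the unit direction of the segment until an endpoint is hit. The hitting probabilities are correct because they are determined by the mean. Concatenate the steps, and let $\tau$ be the total time.

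By Itô's isometry,
$$\mathbb E[(\tau-t)_+\mid\mathcal F_t]=\mathbb E[|M(\infty)|^2\mid\mathcal F_t]-|M(t)|^2\le1.$$
Thus $\mathbb P(\tau>t+2\mid\mathcal F_t)\le\frac12\mathbf 1\{\tau>t\}$, and iteration gives the tail bound. ∎

**Proof of Theorem 2(a).** It suffices to construct the joint law of $(\xi_1,\dots,\xi_n,G)$. On the original space, $G$ can then be drawn from its conditional law. Let $|u|=1$; the construction does not depend on $u$.

*Embedding.* Partition the unit ball into finitely many sets of diameter at most $1/n$. Let $\xi_i'$ be the conditional mean of $\xi_i$ given the set containing it. Apply Lemma 2 to the $\xi_i'$ with independent Brownian motions, obtaining $M_i$ and $v_i$. With fresh independent randomness, draw $\xi_i$ from its conditional law given $\xi_i'=M_i(\infty)$.

Let $T=2\lceil\log_2(2n)\rceil$ and $\zeta_i=\xi_i-M_i(T)$. The $\zeta_i$ are independent, centered and bounded by 2. Each is uncorrelated with $M_i(T)$, and
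$$\sum_i\mathbb E|\zeta_i|^2\le4n2^{-T/2}+1/n\le3.$$
So $\|\sum_i\zeta_i\|_q\le Cq$ by (3). Writing $\Sigma_T=\sum_i\mathrm{Cov}\,M_i(T)$, we also see that $\Sigma-\Sigma_T$ is positive semidefinite with trace at most 3.

*A new Brownian motion.* Apply Lemma 1 to $(v_i(t))_i$ at each time $t$. This gives deterministic matrices $\Lambda_t$ and bounded progressively measurable matrices $H_t,\sigma_t$. Take two further independent $D$-dimensional Brownian motions $W',W''$, and set
$$Z_t=\sum_iM_i(t)+\sqrt q\,W'_t+\int_0^tH\,dW''.$$
By (5), $d\langle Z\rangle_t=\sigma_t\sigma_t^\top dt$. Lévy's characterization shows that $W_t=\int_0^t\sigma^{-1}dZ$ is a Brownian motion, and
$$Z_T=\int_0^T\Lambda^{1/2}dW+\int_0^TH\,dW.$$

The first integral has a deterministic integrand, so its law is $\mathcal N(0,\Sigma_T+qTI)$. Split it as $G_1+G_2$, with covariances $\Sigma_T$ and $qTI$. Let $G_3\sim\mathcal N(0,\Sigma-\Sigma_T)$ be independent of everything else, and put $G=G_1+G_3\sim\mathcal N(0,\Sigma)$.

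*The error.* Comparing the two expressions for $Z_T$ gives
$$\sum_i\xi_i-G=\sum_i\zeta_i-G_3+G_2-\sqrt q\,W'_T+\int_0^TH\,dW-\int_0^TH\,dW''.$$
In direction $u$, each of the first four terms has $L^q$ norm at most $Cq\sqrt T$. By (4), Minkowski's inequality and (5), each stochastic integral has $L^q$ norm at most
$$C\sqrt q\Big(\int_0^T\|H_t^\top u\|_q^2\,dt\Big)^{1/2}\le Cq\sqrt T.$$
Since $T\le C\log(2n)$, the claim follows. ∎

**Proof of Theorem 2(b).** Apply Lemma 1 with $v_i=\xi_i$, and take fresh independent standard normal vectors $W',W''$. By (5),
$$W=\sigma^{-1}\Big(\sum_ie_i\xi_i+\sqrt q\,W'+HW''\Big)$$
is standard normal conditionally on $\mathcal F$, and hence independent of $\mathcal F$. Split $\Lambda^{1/2}W=G'+G_2$, with covariances $\Sigma$ and $qI$. Then $G'$ is independent of $\mathcal F$, and
$$\sum_ie_i\xi_i-G'=G_2-\sqrt q\,W'+HW-HW''.$$
The matrix $H$ is independent of $W$ and of $W''$. In direction $u$, the $L^q$ norm is therefore at most $Cq|u|+C\sqrt q\,\|H^\top u\|_q\le Cq|u|$. ∎

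## B PROOF OF THEOREM 1

Let $g$ be a random function on $\mathcal S$ that is left-continuous in $t$. We call it *regular with envelope $U$* if, for all $a,a',t$,
$$\|g(a,\cdot)\|_V\le U,\qquad|g(a,t)-g(a',t)|\le UN|a-a'|.$$
We write $\mathrm{osc}_Qg=\sup_Qg-\inf_Qg$. The proof uses three lemmas.

**Lemma 3.** *Let $g$ be regular with $\mathbb EU^2\le C$, and let $0<\delta\le1$. Then $\mathcal S$ has a deterministic partition into at most $CN\delta^{-3}$ cells $Q$ with $\|\mathrm{osc}_Qg\|_2\le\delta$. Each cell is the product of a dyadic interval of length $2^{-J}\in[\delta/(CN),\delta/N]$, containing its left endpoint, and an interval of levels.*

**Proof.** Choose $J$ in the stated range so that $\|2UN2^{-J}\|_2\le\delta/2$. Fix a left endpoint $a$, and let $v(t)$ be the variation of $g(a,\cdot)$ on $(0,t]$.

The function $F(t)=\mathbb E[Uv(t)]$ is nondecreasing and bounded by $C$. Hence the nonempty sets $I=\{t:j\delta^2/4\le F(t)<(j+1)\delta^2/4\}$ form at most $C\delta^{-2}$ intervals, some possibly single points. On each of them, $\mathrm{osc}_Ig(a,\cdot)\le\mathrm{osc}_Iv\le U$. Monotone convergence gives
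$$\mathbb E[\mathrm{osc}_Ig(a,\cdot)]^2\le\mathbb E[U\,\mathrm{osc}_Iv]=\mathrm{osc}_IF\le\delta^2/4.$$
Varying the treatment over its dyadic interval adds at most $2UN2^{-J}$ to the oscillation. ∎

**Lemma 4.** *Let $g_1,\dots,g_n$, $n\le N$, be i.i.d. copies of a regular $g$ with constant envelope $U$. With probability at least $1-CN^{-2}$, for all $z$,*
$$\Big|\sum_s\{g_s(z)-\mathbb Eg(z)\}\Big|\le C\big\{\sqrt{N\ell}\,\|g(z)\|_2+U\ell\big\}.$$

**Proof.** Apply Lemma 3 to $g/U$ with $\delta=1/N$, and pick a point $z_Q$ in each of the at most $CN^4$ cells. Bernstein's inequality and a union bound give the claim at all the $z_Q$. They also give $\sum_s\mathrm{osc}_Qg_s\le CU\ell$ for all $Q$, since these summands are bounded by $2U$ and have $L^2$ norm at most $U/N$.

The claim extends to $z\in Q$ because $N\,\mathbb E\,\mathrm{osc}_Qg\le U$ and $\|g(z_Q)\|_2\le\|g(z)\|_2+U/N$. ∎

Put $f=h\varphi$. For any function $g$ of one observation, write $g^\circ=g\mathbf 1\{R\le r\}$. Suppressing $\mathbf X$, we have
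$$f_a=w(a)(\hat{\mathcal Y}^{-1}-m_a)+hm_a,\qquad w(a)=\frac{K((A-a)/h)}{p(a|\mathbf X)}.$$
The weight $w$ is bounded by $C$, is $C/h$-Lipschitz, and vanishes when $|a-A|>h$. Since $\hat{\mathcal Y}^{-1}$ and $m_a$ are monotone, $f$ is regular with envelope $CR$. Also $\|f(z)\|_2^2\le Ch$.

Fix the partition that Lemma 3 gives for $f$ and $\delta=1/N$. In each cell choose a point whose treatment coordinate is the left endpoint. Let $\mathcal Z$ be the set of these at most $CN^4$ points, and let $\pi z\in\mathcal Z$ be the point in the cell of $z$.

**Lemma 5.** *There are a finite-dimensional random vector $\xi$, which is a function of one observation, and deterministic vectors $u_z$ such that*
$$f^\circ(z)=\langle u_z,\xi\rangle\quad(z\in\mathcal Z),\qquad|\xi|\le Cr\sqrt\ell,\qquad|u_z|\le C\sqrt\ell.$$

**Proof.** Set $\xi=0$ when $R>r$, and assume $R\le r$ below.

*Quantile levels.* Choose $t_1<\dots<t_{2^{J'}}$ containing all levels that occur in $\mathcal Z$, with $J'\le C\ell$. For a function $g$ on $(0,1)$, use the convention $g(t_0)=0$ and define the linear map
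$$\Psi g=\big(g(t_{i2^k})-g(t_{(i-1)2^k})\big)_{0\le k\le J',\ 1\le i\le2^{J'-k}}.$$
For each $k$, the entries are bounded by $2\|g\|_\infty$, and their absolute values sum to at most $\|g\|_V$. Thus
$$|\Psi g|^2\le C\ell\,\|g\|_\infty\|g\|_V.\tag{6}$$
By the binary expansion of $i$, the value $g(t_i)$ is a sum of at most $J'+1$ entries of $\Psi g$.

*Treatments.* Let $j_0$ satisfy $h/2<2^{-j_0}\le h$, so that $j_0<J\le C\ell$. Let $\Xi_{j_0}$ be the concatenation of the vectors $\Psi f_a$ over $a\in2^{-j_0}\mathbb Z\cap[0,1]$. For $j_0<j\le J$, let $\Xi_j$ be the concatenation of $\Psi(f_a-f_{a-2^{-j}})$ over $a\in2^{-j}\mathbb Z\cap(0,1]$. We claim that
$$|\Xi_j|^2\le Cr^2\ell\,\theta_j^2,\qquad\theta_j=(2^{-j}/h+h)^{1/2}.\tag{7}$$

For $j=j_0$ there are at most $C/h$ treatments, and $w(a)\ne0$ at no more than $C$ of them. So (6) gives $|\Xi_{j_0}|^2\le C\ell(r^2+h)$, which proves (7) in this case.

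For $j>j_0$, write $\delta=2^{-j}$ and
$$f_a-f_{a-\delta}=\{w(a)-w(a-\delta)\}(\hat{\mathcal Y}^{-1}-m_a)+\{h-w(a-\delta)\}(m_a-m_{a-\delta}).$$
By (6), $|\Psi(\hat{\mathcal Y}^{-1}-m_a)|^2\le Cr^2\ell$ and $|\Psi(m_a-m_{a-\delta})|^2\le C\delta\ell$. A nonzero weight $w$ occurs for at most $Ch/\delta$ of the $1/\delta$ treatments. Hence
$$|\Xi_j|^2\le C\ell\Big\{\frac h\delta\Big(\frac\delta h\Big)^2r^2+\frac h\delta\,\delta+h^2\Big\},$$
which proves (7).

*Factorization.* Since $Nh^5\le L$, we have $\sum_j\theta_j\le C+C\ell\sqrt h\le C$. Let $\xi=(\theta_j^{-1/2}\Xi_j)_{j_0\le j\le J}$. Then $|\xi|^2\le Cr^2\ell\sum_j\theta_j\le Cr^2\ell$.

For $z=(a,t_i)\in\mathcal Z$, put $a_j=2^{-j}\lfloor2^ja\rfloor$. Then $a_j-a_{j-1}\in\{0,2^{-j}\}$ and
$$f_a=f_{a_{j_0}}+\sum_{j=j_0+1}^J(f_{a_j}-f_{a_{j-1}}).$$
So $f(z)$ is the sum of a deterministic set of entries, at most $J'+1$ from each $\Xi_j$. Let $u_z$ equal $\theta_j^{1/2}$ at those entries and zero elsewhere. Then $f(z)=\langle u_z,\xi\rangle$ and $|u_z|^2\le(J'+1)\sum_j\theta_j\le C\ell$. ∎

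**Proof of Theorem 1.** We work on $\{\max_sR_s\le r\}$. Each probabilistic bound below is derived without conditioning on this event, and fails with probability at most $CN^{-2}$.

With $g_s=h(\hat\varphi_s-\varphi_s)$, we have $Nh(\hat\Delta-\Delta-b)=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=\sum_s(f_s^\circ-\mathbb Ef^\circ),\qquad\mathrm{II}=N\{\mathbb Ef^\circ-h(\Delta+b)\},\qquad\mathrm{III}=\sum_sg_s^\circ.$$
Assumption 2 gives
$$N\,\mathbb E[R^2\mathbf 1\{R>r\}]\le r^2,\qquad N\,\mathbb E[R\,\mathbf 1\{R>r\}]\le r.\tag{8}$$

*Term I.* Apply Theorem 2(a), with $q=7\ell$, to the vectors $\xi_s-\mathbb E\xi$ of Lemma 5, rescaled to the unit ball. Markov's inequality and a union bound over $\mathcal Z$ give $G\sim\mathcal N(0,N\,\mathrm{Cov}\,\xi)$ with
$$\max_{z\in\mathcal Z}|\mathrm I(z)-\langle u_z,G\rangle|\le C\,\ell^{3/2}\cdot r\sqrt\ell\cdot\sqrt\ell=Cr\ell^{5/2}.\tag{9}$$
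As in the proof of Lemma 4, Bernstein's inequality gives
$$\max_Q\sum_s(\mathrm{osc}_Qf_s^\circ+\mathbb E\,\mathrm{osc}_Qf^\circ)\le Cr\ell.\tag{10}$$
In particular, $|\mathrm I(z)-\mathrm I(\pi z)|\le Cr\ell$ for all $z$.

Let $\mathbb W$ be a centered Gaussian process indexed by square-integrable functions of one observation, with $\mathrm{Cov}(\mathbb Wg,\mathbb Wg')=\mathrm{Cov}(g,g')$. We can arrange that $\sqrt N\,\mathbb W\xi=G$. Indeed, this equation defines $\mathbb W$ on the span of the centered coordinates of $\xi$, and we use an independent isonormal process on the orthogonal complement. Set $\mathbb G(z)=h^{-1/2}\mathbb Wf(z)$, taking a separable version.

Consider the class $\{f(z)-f^\circ(\pi z):z\in\mathcal S\}$. By (8), its $L^2$ radius is at most $1/N+Cr/\sqrt N$. By Lemma 3, its $\delta$-covering number is at most $CN^5\delta^{-3}$ for $\delta\le1$. Dudley's entropy bound and Gaussian concentration therefore give
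$$\sup_z|\sqrt{Nh}\,\mathbb G(z)-\langle u_{\pi z},G\rangle|\le Cr\sqrt\ell.\tag{11}$$
Combining (9)–(11), we obtain $\sup_z|\mathrm I(z)-\sqrt{Nh}\,\mathbb G(z)|\le Cr\ell^{5/2}$.

*Term II.* The definitions give $|\mathbb E\varphi-\Delta-b|\le L\alpha$. With (8), it follows that $|\mathrm{II}|\le C(r+Nh\alpha)$.

*Term III.* Fix a fold $k$ and condition on $\mathcal D_{-k}$. Within the fold,
$$\hat\varphi_a-\varphi_a=K_h(A-a)\Big(\frac1{\hat p^k}-\frac1p\Big)(\hat{\mathcal Y}^{-1}-m_a)+\Big(1-\frac{K_h(A-a)}{\hat p^k}\Big)(\hat m_a^k-m_a).$$
Taylor's formula and the symmetry of $K$ give, uniformly,
$$\mathbb E[K_h(A-a)\mid\mathbf X]=p(a|\mathbf X)+O(h^2),\qquad\mathbb E[K_h(A-a)(\mathcal Y^{-1}-m_a)\mid\mathbf X]=O(h^2).$$
Also $\mathbb E[K_h(A-a)^2R^2\mid\mathbf X]\le C/h$. These facts and Cauchy–Schwarz yield, at every $z$,
$$|\mathbb Eg|\le Ch\{\rho_m\rho_p+\alpha+h^2(\rho_m+\rho_p)\},\qquad\|g\|_2\le C\sqrt h\,(\rho_m+\rho_p).\tag{12}$$

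By Assumption 3, $g$ is regular with envelope $CR$. So $g^\circ$ is regular with envelope $Cr$, and $N|\mathbb Eg^\circ-\mathbb Eg|\le Cr$ by (8). Apply Lemma 4 to $g^\circ$ and sum over the folds. Using (12) and $Nh^5\le L$, we get $|\mathrm{III}(z)|\le C\sqrt{Nh}\,\varepsilon(z)$ for all $z$. This proves (1).

*The bootstrap.* Since $N(h\hat\Delta-\mathbb Ef^\circ)=\mathrm I+\mathrm{III}$, we have
$$\sqrt{Nh}\,\mathbb G^*=\sum_se_s(f_s^\circ-\mathbb Ef^\circ)+\sum_se_sg_s^\circ-\frac{\mathrm I+\mathrm{III}}N\sum_se_s.\tag{13}$$
Gaussian tail bounds give $\max_s|e_s|\le3\sqrt\ell$ and $|\sum_se_s|\le3\sqrt{N\ell}$.

For the first sum in (13), apply Theorem 2(b) with $q=7\ell$ and with $\mathcal F$ generated by the data. On $\mathcal Z$, the sum is within $Cr\ell^2$ of $\langle u_z,G'\rangle$. By (10), moving from $z$ to $\pi z$ changes it by at most $Cr\ell^{3/2}$. Construct $\mathbb G'$ from $G'$ as $\mathbb G$ was constructed from $G$, using fresh randomness. Then $\mathbb G'$ is independent of the data, and (11) holds for $(\mathbb G',G')$.

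For the second sum, apply Lemma 4 within each fold to the centered function $e\,\mathbf 1\{|e|\le3\sqrt\ell\}\,g^\circ$. By (12), the sum is at most $C\{\sqrt{Nh\ell}\,(\rho_m+\rho_p)+r\ell^{3/2}\}$ in absolute value.

Finally, Lemma 4 gives $|\mathrm I|\le C(\sqrt{Nh\ell}+r\ell)$. So the last term of (13) is at most
$$C\sqrt{\ell/N}\,\sqrt{Nh}\,(\sqrt\ell+\varepsilon)\le C\sqrt{Nh}\,\varepsilon$$
in absolute value. This proves (2). ∎

## C PROOF OF PROPOSITION 1

Let $\mathbf X$ be constant. Let $A$ be uniform on $[-1,2]$, $U$ uniform on $(0,1)$ and $Z\ge0$, all independent. Take $\hat{\mathcal Y}=\mathcal Y$ with $\mathcal Y^{-1}(t)=Z\mathbf 1\{t>U\}$. Use the true nuisance functions $p=1/3$ and $m_a(t)=t\,\mathbb EZ$, so that $b=0$. Write $n=Nh$ and $\mathbb S=\sqrt n(\hat\Delta-\Delta)$.

*Part 1.* We compare short increments, as in the classical argument for the sharpness of the Komlós–Major–Tusnády rate. Take $Z=1$ and $a=1/2$. Then $\mathbb G_a$ is $\sigma$ times a Brownian bridge, where $\sigma^2=3\int K^2$.

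The average of the nonnegative weights $3K_h(A_s-a)$ tends to 1 in probability. So, with probability tending to one, every increment of $\mathbb S_a$ over an interval of length $\delta$ is at least $-2\sqrt n\,\delta$.

Choose $\delta=\sigma^2\log n/(64n)$, and write the bridge as $\beta(t)-t\beta(1)$. The minimum of its increments over consecutive intervals of length $\delta$ is $-(1+o_P(1))\sqrt{2\delta\log(1/\delta)}$. Hence, with probability tending to one, some increment of $\mathbb G_a$ is at most $-\frac\sigma2\sqrt{\delta\log n}$.

Each of these two events depends on one marginal only. Under any coupling, therefore, with probability tending to one,
$$2E_N\ge\frac\sigma2\sqrt{\delta\log n}-2\sqrt n\,\delta=\frac{\sigma^2\log n}{32\sqrt n}.$$

*Part 2.* Let $Z=N^{1/\kappa}$ with probability $1/N$, and $Z=0$ otherwise. Then $\mathbb ER^\kappa\le2^\kappa$. With probability tending to $1/(6e)$, exactly one unit has $Z_s>0$ and its treatment lies in $[1/4,3/4]$.

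On this event, since $\max K\ge1/2$, for large $N$ there is $a\in[0,1]$ at which $\mathbb S_a$ has a jump of size at least $\frac32N^{1/\kappa}/\sqrt n$. On the other hand, $\mathbb E|\mathbb G(z)-\mathbb G(z')|^2\le C_N|z-z'|$, so $\mathbb G$ has continuous paths by Kolmogorov's criterion. Thus $E_N$ is at least half the jump. ∎

## D PROOF OF COROLLARY 2

Put $\delta=C(\varepsilon_N+\sqrt{Nh^5})$ and $\bar\eta=\eta+C/N$. We may assume that $\ell\delta$ and $\eta$ are small, since otherwise the claim is trivial. Then $\varepsilon_N\ge r\ell^{5/2}/\sqrt{Nh}\ge1/N$, and $Nh$ is large.

*Anti-concentration.* Let $F$ be the distribution function of $T_0=\max_{\mathcal Z}|\mathbb G|$. Since $\|\mathbb G(z)-\mathbb G(\pi z)\|_2\le1/(N\sqrt h)$, the variance of $\mathbb G$ is at least $1/(4L)$ at some point of $\mathcal Z$. Hence $F$ is continuous and $F(x)\le Cx$ for $x\ge0$. Fix a constant $x_0>0$ with $F(2x_0)\le(1-\gamma)/2$.

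We use Nazarov's inequality (Chernozhukov et al., 2017). A centered Gaussian vector $(Z_j)_{j\le M}$ whose standard deviations are all at least $\sigma$ satisfies
$$\mathbb P(x<\max_j|Z_j|\le x+y)\le Cy\sqrt{\log(2M)}/\sigma.$$
With probability at least $1-1/N$, all coordinates in $\mathcal Z$ with standard deviation below $x_0/(C\sqrt\ell)$ stay in $[-x_0,x_0]$. Applying Nazarov's inequality to the other coordinates gives
$$F(x+y)-F(x)\le C\ell y+1/N\qquad(x\ge x_0,\ y\ge0).\tag{14}$$

*Coverage.* Let $T=\sqrt{Nh}\sup_{\mathcal S}|\hat\Delta-\Delta|$. By (1), (11) and $|b|\le Ch^2$, we have $\mathbb P(|T-T_0|>\delta)\le\bar\eta$.

Let $F^*$ be the conditional distribution function of $\sup_{\mathcal S}|\mathbb G^*|$. Use (2), use (11) for $\mathbb G'$, and apply Markov's inequality to the conditional probability of their exceptional events. Since $\mathbb G'$ is independent of the data, with probability at least $1-\bar\eta$ we get
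$$F(x-\delta)-1/N\le F^*(x)\le F(x+\delta)+1/N\quad\text{for all }x.$$

On this event $c_--\delta\le\hat c\le c_++\delta$, where $c_\pm$ are the $(1-\gamma\pm1/N)$-quantiles of $F$. Consequently,
$$F(c_--2\delta)-2\bar\eta\le\mathbb P(T\le\hat c)\le F(c_++2\delta)+2\bar\eta.$$
We have $c_-\ge2x_0$ and $2\delta\le x_0$. So (14) shows that both sides are within $C(\ell\delta+\bar\eta)$ of $1-\gamma$. ∎
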